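\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}

\title{Parameter Estimation of the Stochastic Allen--Cahn Equation
via Gaussian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the two estimators of the diffusivity of the stochastic
Allen--Cahn equation studied by Chony Acosta, Olivera and Tudor, which are
built from the spatial quadratic variation and the temporal quartic variation
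of the solution $u$. We give one short proof of the strong consistency and the
$L^p$ error bounds for both, and we obtain the endpoint rate $N^{-1/2}$.

The proof rests on the inequality $\E\Phi(u)\le C(\E\Phi(X)^q)^{1/q}$, where
$X$ solves the linear stochastic heat equation and $\Phi$ is any nonnegative
functional of the path. Taking for $\Phi$ a power of the estimation error
leaves only a Gaussian computation. No regularity estimate for $u-X$ is needed.
\end{abstract}

\section{Introduction}

The subject of this note is the stochastic Allen--Cahn equation on the torus
$\TT=\mathbb{R}/\mathbb{Z}$,
\begin{equation}\label{ac}
\frac{\partial u}{\partial t}=\eps\frac{\partial^2u}{\partial x^2}+u-u^3+\dot W,
\qquad (t,x)\in[0,T]\times\TT,\qquad u(0,\cdot)=0,
\end{equation}
where $\dot W$ is a space--time white noise. The diffusivity $\eps>0$ is to be
recovered from $N$ increments of one path, observed either at a fixed time or
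at a fixed point of the torus.

\medskip

Equation \eqref{ac} is a basic model of phase separation under thermal noise,
and $\sqrt\eps$ is the scale of the interfaces between the phases. Its large
deviations and its interface dynamics are studied in \cite{FJ} and
\cite{Funaki}.

\medskip

Exact variations for stochastic heat equations were computed in \cite{PT,Sw},
and used for estimation in \cite{PT,CH}. For semilinear equations, the usual
method is to write $u=X+Y$, with $X$ the solution of the linear equation, and
to prove that $Y$ is too smooth to affect the variations; see
\cite{AT,CKP,CNT,HT}. Chony Acosta, Olivera and Tudor \cite{COT} apply this
method to \eqref{ac}. Their main results, Theorems~4.6 and~4.10, state that the
spatial and temporal estimators are strongly consistent, with $L^p$ error
$O(N^{-\kappa})$ for every $\kappa<1/2$. The argument goes through mixed-norm
estimates for increments of the heat kernel, H\"older bounds for $Y$ in each
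variable, and an expansion of each variation into cross terms. The $L^p$ bounds
also call for negative moments, because the variations appear in the
denominators of the estimators. In \cite{COT} the denominator is bounded below
only beyond a random index $N_0(\omega)$, which does not control an
expectation.

\medskip

Our aim is to replace all the analysis of $Y$ by one inequality: there are
$q>1$ and $C<\infty$ such that
\begin{equation}\label{comp}
\E\,\Phi(u)\le C\bigl(\E\,\Phi(X)^q\bigr)^{1/q}
\qquad\text{for every Borel }\Phi:C([0,T]\times\TT)\to[0,\infty].
\end{equation}
The only estimate on the nonlinear equation behind \eqref{comp} comes from one
integration by parts. Since the inequality applies directly to the estimation
error, denominator included, there are no cross terms, and negative moments
are needed only for Gaussian vectors. A single Gaussian proposition then covers
both sampling schemes and gives both theorems of \cite{COT}, with $\kappa=1/2$.
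We use no lemma from \cite{COT}, no moment bound for $u$ and no earlier limit
theorem for variations.

\medskip

The ideas behind \eqref{comp} have precedents. Allouba \cite{Al1,Al2} used a
localized Girsanov transformation to prove that the laws of Allen--Cahn and
heat equations are equivalent. That is enough to transfer almost sure
statements, but the transfer of moments requires higher integrability of the
density. We obtain it from Gaussian isoperimetry, in the manner of the
generalized Fernique theorem of Friz and Oberhauser \cite{FO}. In a similar
spirit, De Vecchi, Jan\'ak and Priola \cite{DJP} derive exponential moments for
the stochastic Burgers equation from the Bou\'e--Dupuis formula and combine them
with Girsanov's theorem. We are not aware of an earlier use of \eqref{comp} to
bound the error of variation estimators.

\medskip

Section~2 fixes the notation and states three classical tools. Section~3
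proves \eqref{comp}. Section~4 contains the Gaussian computation, followed by
the theorems on the spatial and temporal estimators.

\section{Preliminaries}

Let $D=[0,T]\times\TT$ and $f(u)=u-u^3$. We write $\|\cdot\|$,
$\|\cdot\|_\infty$ and $\|\cdot\|_p$ for the norms of $L^2(D)$, $C(D)$ and
$L^p(\Omega)$, respectively. Constants never depend on $N$, and $1/0=\infty$.
The periodic heat kernel is
\begin{equation}\label{kernel}
p_t(x)=\frac1{\sqrt{4\pi t}}\sum_{k\in\mathbb Z}e^{-(x-k)^2/(4t)}
=1+2\sum_{k\ge1}e^{-4\pi^2k^2t}\cos(2\pi kx).
\end{equation}
For $g\in L^2(D)$, set
\begin{align*}
Kg(t,x)&=\int_0^t\int_\TT p_{\eps(t-s)}(x-y)\,g(s,y)\,dy\,ds,\\
X(t,x)&=\int_0^t\int_\TT p_{\eps(t-s)}(x-y)\,W(ds,dy).
\end{align*}
The operator $K$ is bounded from $L^2(D)$ to $C(D)$, by the Cauchy--Schwarz
inequality and $\int_0^Tp_{2\eps s}(0)\,ds<\infty$. We take the continuous
version of the centered Gaussian field $X$. The It\^o isometry and the
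semigroup property give
\begin{equation}\label{cov}
\E\bigl[X(t,x)X(s,y)\bigr]=\frac12\int_{|t-s|}^{t+s}p_{\eps r}(x-y)\,dr .
\end{equation}
The mild solution of \eqref{ac} is the adapted field with paths in $C(D)$ that
satisfies
\begin{equation}\label{mild}
u=X+Kf(u).
\end{equation}
For its existence and uniqueness, see \cite{Be} or \cite[Chapter~6]{Ce}.

We use the following general results.
\begin{itemize}
\item \emph{Girsanov's theorem} \cite[Chapter~10]{DZ}. For a predictable field
$g$ with $\|g\|<\infty$ a.s., let
\[
Z(g)=\exp\Bigl(-\int_Dg\,dW-\tfrac12\|g\|^2\Bigr).
\]
Then $\E Z(g)\le1$. If $g$ is bounded, then $Z(g)\,d\PP$ is a probability
measure under which $W(ds,dy)+g(s,y)\,ds\,dy$ is a space--time white noise. In
particular, $X+Kg$ has under this measure the law that $X$ has under $\PP$.

\item \emph{Borell's inequality} \cite{Bo}, \cite[Chapter~4]{Le}. Let $\mu$ be
a centered Gaussian measure on a separable Banach space, with Cameron--Martin
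unit ball $\mathcal H_1$. If $B$ is closed and $\mu(B)\ge1/2$, then
$\mu(B+r\mathcal H_1)\ge1-e^{-r^2/2}$ for all $r\ge0$. For the law of $X$ on
$C(D)$ we have $\mathcal H_1=\{Kh:\|h\|\le1\}$, because
$Kh(t,x)=\E[X(t,x)\int_Dh\,dW]$.

\item \emph{Hypercontractivity} \cite[Chapter~5]{Ja}. If $F$ is a polynomial of
degree at most $m$ in jointly Gaussian variables, then
$\|F\|_p\le C_{m,p}\|F\|_2$ for $1\le p<\infty$.
\end{itemize}

\section{Analysis of the nonlinear drift}

The change of measure that removes the drift from \eqref{ac} is governed by
$\|f(u)\|^2$. We show that this variable has an exponential moment and then
deduce \eqref{comp}.

\subsection{Exponential integrability}

\begin{lemma}\label{lem:energy}
For every $g\in L^2(D)$ we have $\int_D(Kg)^3g\ge0$.
\end{lemma}

\begin{proof}
Since $K:L^2(D)\to C(D)$ is bounded, we may assume that $g$ is smooth. Then
$v=Kg$ is smooth, $v(0,\cdot)=0$ and $g=\partial_tv-\eps\partial_x^2v$. Hence
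\[
\int_Dv^3g=\frac14\int_\TT v(T,x)^4\,dx+3\eps\int_Dv^2(\partial_xv)^2\ge0.
\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:exp}
For every $\eta<1/18$ we have $\E\exp(\eta\|f(u)\|^2)<\infty$.
\end{proposition}

\begin{proof}
Fix $L$ with $\PP(\|X\|_\infty\le L)\ge1/2$, and let $r\ge0$. By Borell's
inequality, with probability at least $1-e^{-r^2/2}$ we can write
\[
X=z+Kh,\qquad\|z\|_\infty\le L,\quad\|h\|\le r .
\]
Fix such an outcome and put $v=u-z$. By \eqref{mild}, $v=K(f(u)+h)$. The
expression $f(v+z)+v^3$ is a polynomial in $v$ of degree at most two, with
coefficients bounded in terms of $L$. Therefore
\[
\|f(u)+v^3\|\le\tfrac12\|v^3\|+c,\qquad c=c(L,T).
\]
Lemma~\ref{lem:energy} with $g=f(u)+h$ and the Cauchy--Schwarz inequality give
\[
\|v^3\|^2\le\int_Dv^3\bigl(v^3+f(u)+h\bigr)
\le\|v^3\|\bigl(\tfrac12\|v^3\|+c+r\bigr).
\]
Thus $\|v^3\|\le2(c+r)$, and $\|f(u)\|\le\frac32\|v^3\|+c\le4c+3r$. We have
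shown that $\PP(\|f(u)\|>4c+3r)\le e^{-r^2/2}$ for all $r\ge0$, which implies
the claim.
\end{proof}

\subsection{Comparison with the linear equation}

\begin{proposition}[Gaussian comparison]\label{prop:comp}
Inequality \eqref{comp} holds with constants $q\in(1,\infty)$ and $C$ that
depend only on $\eps$ and $T$.
\end{proposition}

\begin{proof}
Write $Z=Z(f(u))$. For $R>0$, let $\tau_R$ be the first time at which
$\max_x|u(t,x)|$ reaches $R$, with $\tau_R=T$ if this does not happen. The
field $g_R=f(u)\mathbf 1_{\{t\le\tau_R\}}$ is bounded and predictable, and
$u_R=X+Kg_R$ agrees with $u$ up to time $\tau_R$. So the events
$\{\|u\|_\infty<R\}$ and $\{\|u_R\|_\infty<R\}$ coincide, and on them $u_R=u$
and $Z(g_R)=Z$. By Girsanov's theorem,
\begin{equation}\label{loc}
\E\bigl[Z(g_R)\,\Phi(u)\,\mathbf 1_{\{\|u\|_\infty<R\}}\bigr]
=\E\bigl[\Phi(X)\,\mathbf 1_{\{\|X\|_\infty<R\}}\bigr].
\end{equation}
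Replacing $Z(g_R)$ by $Z$ and letting $R\to\infty$, we get
$\E[Z\Phi(u)]=\E\Phi(X)$ for every Borel $\Phi\ge0$, by monotone convergence.

Choose $\alpha>0$ with $\eta:=2\alpha^2+\alpha<1/18$. From the definition of
$Z(\cdot)$,
\[
Z^{-\alpha}=Z\bigl(-2\alpha f(u)\bigr)^{1/2}
\exp\bigl(\tfrac\eta2\|f(u)\|^2\bigr),
\]
so $\E Z^{-\alpha}<\infty$ by the Cauchy--Schwarz inequality and
Proposition~\ref{prop:exp}. With $q=1+1/\alpha$, H\"older's inequality yields
\[
\E\,\Phi(u)\le\bigl(\E Z^{-\alpha}\bigr)^{1-1/q}\bigl(\E[Z\Phi(u)^q]\bigr)^{1/q}
=C\bigl(\E\,\Phi(X)^q\bigr)^{1/q}. \qedhere
\]
\end{proof}

\section{Parameter Estimation}

By Proposition~\ref{prop:comp}, it is enough to bound the errors when the
observed field is $X$. Up to a smooth term, the covariance of $X$ is that of a
Brownian motion in space, and that of a fractional Brownian motion of index
$1/4$ in time. This well-known structure (see, e.g., \cite{CH,LN}) is verified
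below, and it lets us treat the two estimators together.

\subsection{Gaussian power variations}

The first step of the next proof is the standard variance computation, as in
\cite{PT} and \cite[Proposition~3.2]{CNT}. The second splits the sum into
blocks, a familiar device for negative moments; compare \cite{HNTX}.

\begin{proposition}\label{prop:gauss}
Let $m\in\{2,4\}$ and $\sigma>0$. Let $G$ be a centered Gaussian process on
$[A_1,A_2]$ such that
\begin{equation}\label{form}
\E[G(a)G(b)]=-\frac{\sigma^2}{2}|a-b|^{2/m}+\psi(a,b),
\qquad\psi\in C^2([A_1,A_2]^2).
\end{equation}
With $\delta=(A_2-A_1)/N$ and $a_i=A_1+i\delta$, set
\[
V_N=\sum_{i=0}^{N-1}\bigl(G(a_{i+1})-G(a_i)\bigr)^m,
\qquad\ell=(m-1)\sigma^m(A_2-A_1).
\]
Then, for every $p\ge1$, we have $\|\ell/V_N-1\|_p\le CN^{-1/2}$ for all large
$N$.
\end{proposition}

\begin{proof}
Put
\[
\xi_i=\frac{G(a_{i+1})-G(a_i)}{\sigma\delta^{1/m}},\qquad
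U_N=\frac{V_N}{\ell}=\frac1{(m-1)N}\sum_{i=0}^{N-1}\xi_i^m .
\]
The mixed second differences of $\psi$ are $O(\delta^2)$, and $2-2/m\ge1$.
Hence, uniformly in $i$ and $j$,
\begin{equation}\label{gamma}
\gamma_{ij}:=\E[\xi_i\xi_j]=\rho(i-j)+O(N^{-1}),
\end{equation}
where $\rho(k)=\frac12(|k+1|^{2/m}+|k-1|^{2/m}-2|k|^{2/m})$. The numbers
$d_k=(k+1)^{2/m}-k^{2/m}$ are positive and nonincreasing, $d_0=1$, and
$2\rho(k)=d_k-d_{k-1}$ for $k\ge1$. Thus
\begin{equation}\label{rho}
\rho(0)=1,\qquad\sum_{0<|k|\le n}|\rho(k)|=1-d_n<1\quad\text{for all }n\ge1 .
\end{equation}

\emph{Step 1: $\|U_N-1\|_p\le CN^{-1/2}$.}
We have $\E U_N=N^{-1}\sum_i\gamma_{ii}^{m/2}=1+O(N^{-1})$. By Wick's formula,
$\operatorname{Cov}(\xi_i^m,\xi_j^m)$ equals $2\gamma_{ij}^2$ if $m=2$, and
$72\gamma_{ii}\gamma_{jj}\gamma_{ij}^2+24\gamma_{ij}^4$ if $m=4$. In both cases
it is at most $C|\gamma_{ij}|$, while $\sum_j|\gamma_{ij}|\le C$ by
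\eqref{gamma} and \eqref{rho}. So $\|U_N-1\|_2\le CN^{-1/2}$, and
hypercontractivity extends the bound to every $p$.

\emph{Step 2: $\|1/U_N\|_p\le C$ for large $N$.}
Fix an integer $n>mp$. By \eqref{rho}, the $n\times n$ matrix $(\rho(i-j))$ is
diagonally dominant, with all eigenvalues at least $d_n$. By \eqref{gamma}, for
large $N$ the covariance matrix of any $n$ consecutive $\xi_i$ has all
eigenvalues at least $d_n/2$, so their joint density is at most
$(\pi d_n)^{-n/2}$. The sum $Q$ of their $m$-th powers therefore satisfies
\[
\E Q^{-p}\le1+(\pi d_n)^{-n/2}\int_{[-1,1]^n}\bigl(\max_i|y_i|\bigr)^{-mp}\,dy
=:C_0,
\]
and $C_0<\infty$ because $n>mp$. Take $J=\lfloor N/n\rfloor\ge N/(2n)$ disjoint
blocks of this kind, with sums $Q_1,\dots,Q_J$. Then
$U_N\ge\frac1{6n}\cdot\frac1J\sum_jQ_j$, and the convexity of $y\mapsto y^{-p}$
gives $\E U_N^{-p}\le(6n)^pC_0$.

Using both steps with exponent $2p$, we conclude that, for large $N$,
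\[
\|1/U_N-1\|_p\le\|U_N-1\|_{2p}\,\|1/U_N\|_{2p}\le CN^{-1/2}. \qedhere
\]
\end{proof}

\subsection{Spatial estimator}

Fix $t\in(0,T]$ and an interval $[A_1,A_2]$ of the torus, so that
$0<A_2-A_1\le1$. With $x_i=A_1+i(A_2-A_1)/N$, define, for $w\in C(D)$,
\[
S_{N,t}(w)=\sum_{i=0}^{N-1}\bigl(w(t,x_{i+1})-w(t,x_i)\bigr)^2,
\qquad\widehat\eps_{N,t}=\frac{A_2-A_1}{2S_{N,t}(u)} .
\]

\begin{theorem}[Consistency and error of the spatial estimator]\label{thm:space}
We have $\widehat\eps_{N,t}\to\eps$ almost surely. For every $p\ge2$ there is a
constant $C$ such that, for all large $N$,
\[
\E|\widehat\eps_{N,t}-\eps|^p\le CN^{-p/2}.
\]
In particular, the left side is at most $CN^{p(1/2-2/\beta)}$ for every
$\beta\in(2,3)$.
\end{theorem}

\begin{proof}
Let $a,b\in[A_1,A_2]$ and $z=a-b\in[-1,1]$. By \eqref{cov} and the Fourier
series in \eqref{kernel},
\[
\E[X(t,a)X(t,b)]
=t+\sum_{k\ge1}\frac{1-e^{-8\pi^2\eps k^2t}}{4\pi^2\eps k^2}\cos(2\pi kz).
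\]
The terms containing the exponential add up to a smooth function of $z$, and
\[
\sum_{k\ge1}\frac{\cos(2\pi kz)}{\pi^2k^2}=z^2-|z|+\frac16,\qquad|z|\le1 .
\]
So $X(t,\cdot)$ satisfies \eqref{form} with $m=2$ and $\sigma^2=1/(2\eps)$.
Here $\ell=(A_2-A_1)/(2\eps)$ and $\widehat\eps_{N,t}=\eps\ell/S_{N,t}(u)$.
Apply Proposition~\ref{prop:comp} to $\Phi(w)=|\ell/S_{N,t}(w)-1|^p$, and then
Proposition~\ref{prop:gauss} with exponent $pq$. For large $N$,
\[
\E|\widehat\eps_{N,t}-\eps|^p\le C\,\bigl\|\ell/S_{N,t}(X)-1\bigr\|_{pq}^p
\le CN^{-p/2}.
\]
For $p=4$ this bound is summable in $N$, and the Borel--Cantelli lemma gives
the almost sure convergence.
\end{proof}

\subsection{Temporal estimator}

Fix $x\in\TT$ and $0<A_1<A_2\le T$. With $t_i=A_1+i(A_2-A_1)/N$, define, for
$w\in C(D)$,
\[
T_{N,x}(w)=\sum_{i=0}^{N-1}\bigl(w(t_{i+1},x)-w(t_i,x)\bigr)^4,
\qquad\widehat\eps_{N,x}=\frac{3(A_2-A_1)}{\pi\,T_{N,x}(u)} .
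\]

\begin{theorem}[Consistency and error of the temporal estimator]\label{thm:time}
We have $\widehat\eps_{N,x}\to\eps$ almost surely. For every $p\ge2$ there is a
constant $C$ such that, for all large $N$,
\[
\E|\widehat\eps_{N,x}-\eps|^p\le CN^{-p/2}.
\]
In particular, the left side is at most $CN^{p(1/4-1/\beta)}$ for every
$\beta\in(\frac43,2)$.
\end{theorem}

\begin{proof}
By the first series in \eqref{kernel},
$p_{\eps r}(0)=(4\pi\eps r)^{-1/2}+\theta(r)$, where $\theta$ is smooth on
$[0,\infty)$ and vanishes at $0$ together with all its derivatives. For
$a,b\in[A_1,A_2]$, formula \eqref{cov} becomes
\[
\E[X(a,x)X(b,x)]=-\frac{|a-b|^{1/2}}{2\sqrt{\pi\eps}}
-\frac12\int_0^{|a-b|}\theta(r)\,dr+\frac12\int_0^{a+b}p_{\eps r}(0)\,dr .
\]
Both integrals are smooth in $(a,b)$: the first because $\theta$ is flat at
$0$, the second because $a+b\ge2A_1>0$. So $X(\cdot,x)$ satisfies \eqref{form}
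with $m=4$ and $\sigma^4=1/(\pi\eps)$. Here $\ell=3(A_2-A_1)/(\pi\eps)$ and
$\widehat\eps_{N,x}=\eps\ell/T_{N,x}(u)$. Propositions~\ref{prop:comp}
and~\ref{prop:gauss} give, for large $N$,
\[
\E|\widehat\eps_{N,x}-\eps|^p\le C\,\bigl\|\ell/T_{N,x}(X)-1\bigr\|_{pq}^p
\le CN^{-p/2}.
\]
The case $p=4$ again yields the almost sure convergence.
\end{proof}

We close with a comment on the range of $N$, which plays no part in the proofs
above.

\begin{remark}
The restriction to large $N$ is explicit in \cite[Theorem~4.6]{COT}. It must
also be understood in \cite[Theorem~4.10]{COT}, because
$\E\,\widehat\eps_{1,x}=\infty$. To see this, let
$\Delta w=w(A_2,x)-w(A_1,x)$. Gaussian regression gives
$X=(\Delta X)\phi+X'$, with $\phi\in C(D)$ deterministic and $X'$ independent
of $\Delta X$. So, for a large fixed $R$, there is $c>0$ with
$\PP(|\Delta X|\le\lambda,\ \|X\|_\infty<R)\ge c\lambda$ for all
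$\lambda\in(0,1]$. Since $g_R$ is bounded, $Z(g_R)\in L^2(\Omega)$. Then
\eqref{loc} and the Cauchy--Schwarz inequality give
$\PP(|\Delta u|\le\lambda)\ge c'\lambda^2$ with $c'>0$. Hence
$\E(\Delta u)^{-4}\ge c'\lambda^{-2}$ for every $\lambda\in(0,1]$, and this
expectation is infinite.
\end{remark}

\end{document}
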